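# Efficient Inference for Contaminated Multidimensional Diffusion Processes: Sharp Conditions on Sampling and Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the drift and diffusion parameters of an ergodic multidimensional diffusion from $n$ observations at step $h_n$, where $h_n\to0$, $nh_n\to\infty$, and some observations are wrong. The minimum density power divergence estimator (MDPDE) is known to be jointly asymptotically normal, with a loss of efficiency, for clean data, a constant diffusion matrix and $nh_n^2\to0$. We construct density power weighted estimators that are jointly asymptotically normal and efficient for a state-dependent diffusion matrix, with no further condition on $h_n$, after an adversary has replaced $o(\sqrt n)$ observations. The drift estimator stays efficient with $o(\sqrt{n/h_n})$ replacements. If $nh_n^2\to0$, it also stays efficient when a fixed fraction $\varepsilon<1/2$ of randomly located observations take arbitrary values. We prove that no estimator can relax any of these three rate conditions. Finally, for a constant diffusion matrix and a fixed fraction of additive outliers with unknown law, we obtain a joint Gaussian limit at the clean-data rates, whereas the MDPDE is inconsistent.

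## 1 Introduction

Diffusion models are routinely fitted to long, finely sampled records in finance and the natural sciences. Such records contain misprints, sensor failures and corrupted stretches. A genuine increment is small, so even a few errors can dominate a Gaussian quasi-likelihood. A robust procedure should therefore come with a limit theorem that remains true when the errors are present.

The density power divergence of Basu et al. (1998) gives little weight to implausible increments. Barick (2026) applied it to ergodic multidimensional diffusions. The main result there, Theorem 5, is a joint Gaussian limit for the MDPDE, at rate $\sqrt{nh_n}$ for the drift and $\sqrt n$ for the diffusion matrix. It assumes uncontaminated data, a constant diffusion matrix and $nh_n^2\to0$, and its limiting covariance is not efficient.

By modifying the estimator, we remove these four limitations simultaneously. We then determine exactly how much contamination such a limit theorem can bear. In the following summary, $k_n$ is the number of observations that an adversary may replace after seeing the whole sample.

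| Data | Conclusion | Conditions beyond $h_n\to0$, $nh_n\to\infty$ |
|---|---|---|
| $k_n$ replacements | efficient joint limit | $k_n=o(\sqrt n)$; necessary and sufficient |
| $k_n$ replacements | efficient drift limit | $k_n=o(\sqrt{n/h_n})$; necessary and sufficient |
| in addition, a random fraction $\varepsilon\in(0,1/2)$ of arbitrary values | efficient drift limit | $k_n=o(\sqrt{n/h_n})$ and $nh_n^2\to0$; necessary and sufficient |
| $k_n$ replacements and a fixed fraction of additive outliers, constant diffusion matrix | joint limit, efficient for the drift | $k_n=o(\sqrt n)$ and $nh_n^2\to0$; sufficient |

Thus $nh_n^2\to0$ is superfluous for clean data, but it is the exact requirement under a fixed fraction of arbitrary outliers.

Section 2 reviews earlier work. Section 3 recalls the MDPDE, defines the new estimators and states the results. Section 4 applies them to the design simulated by Barick (2026), and Section 5 concludes. The Appendix contains all proofs.

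## 2 Literature Survey

For clean data, Kessler (1997) and Uchida and Yoshida (2012) obtained efficient estimators under $nh_n^q\to0$, for any fixed $q$, from higher-order expansions. Gobet (2002) identified the efficiency bound by proving local asymptotic normality. Nguyen (2026) proved efficiency of the exact multivariate maximum likelihood estimator for smooth coefficients and polynomially decreasing $h_n$. Removing discretization bias by exact conditional centring goes back to Bibby and Sørensen (1995). The high-frequency efficiency of the resulting martingale estimating functions was studied by Jacobsen (2002) and, for scalar diffusions, by Sørensen (2024). We use this centring.

On the robust side, La Vecchia and Trojani (2010) constructed conditionally unbiased estimators with bounded influence. Lee and Song (2013) and Song (2017) developed the MDPDE for scalar diffusions, and Barick (2026) extended it to several dimensions. Nakagawa and Shimizu (2026) treated the $\gamma$-divergence for a scalar diffusion with constant volatility, again under $nh_n^2\to0$. The limit theorems for these divergence estimators concern clean data.

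The closest result for contaminated data is due to Eguchi and Masuda (2025). They estimate volatility on a fixed time interval in the presence of finitely many jumps and spikes, and recover efficiency by letting the density power parameter tend to zero. We borrow that idea. Their setting does not include drift estimation or a positive fraction of outliers. For ergodic diffusions with additive noise, local averaging (Nakakita and Uchida, 2018) requires moments of the noise and estimates the diffusion parameter more slowly than $\sqrt n$.

Several other ingredients are classical. Our pilot criterion is an integrated conditional moment criterion (Bierens, 1982; Domínguez and Lobato, 2004). Our filter combines the mode estimator of Chernoff (1964) with the selection rule of Lepski (1990). Comparing two lags to cancel noise appears, for quadratic functions, in Zhou (1996). The lower bounds use overlapping contamination neighbourhoods (Huber, 1964; Chen et al., 2018) and averaging over the parameter as in Bahadur (1964). To our knowledge, the results in the table are new.

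## 3 Density Power Estimation for Contaminated Diffusions

### 3.1 The Minimum Density Power Divergence Estimator

Write $h=h_n$, $t_i=ih$ and $T=nh$. Throughout, $h\to0$ and $T\to\infty$. For data $Y_0,\dots,Y_n$, a drift $a(x,\beta)$ on $\mathbb R^d$, a constant diffusion matrix $\Sigma$ and fixed $\alpha>0$, the MDPDE minimizes

$$
\Psi_n(\beta,\Sigma)=\frac{(\det\Sigma)^{-\alpha/2}}n\sum_{i=0}^{n-1}\Big[(1+\alpha)^{-d/2}-\Big(1+\frac1\alpha\Big)e^{-\alpha\varrho_i^\top\Sigma^{-1}\varrho_i/(2h)}\Big],\tag{1}
$$

where $\varrho_i=Y_{i+1}-Y_i-ha(Y_i,\beta)$. In Barick's theorem, the limiting drift covariance is the efficient one multiplied by $\{1+\alpha^2/(1+2\alpha)\}^{1+d/2}$.

The estimating equations of (1) involve first and second moments of the scaled increments, damped by a Gaussian weight. We keep this structure, with an isotropic weight and $\alpha\to0$, and make three changes. We centre the moments exactly. For the drift, we use overlapping increments over a longer lag. When outliers are frequent, we filter the data first.

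### 3.2 Estimation and Main Results

Let $W$ be a $d$-dimensional $(\mathcal F_t)$-Brownian motion, and let

$$
dX_t=a(X_t,\beta_0)\,dt+b(X_t,\gamma_0)\,dW_t,\qquad \Sigma=bb^\top.\tag{2}
$$

The parameter $\theta=(\beta,\gamma)$, with $\beta\in\mathbb R^p$, ranges over a compact convex set $\Theta=\Theta_\beta\times\Theta_\gamma$ that has $\theta_0$ in its interior. Put $x_i=X_{t_i}$, $\dot a=\partial_\beta a$, $\dot\Sigma=\partial_\gamma\operatorname{vec}\Sigma$, and

$$
w_1=\dot a^\top\Sigma^{-1},\qquad w_2=\tfrac12\dot\Sigma^\top(\Sigma^{-1}\otimes\Sigma^{-1}).
$$

Let $\mathscr P$ be the class of functions bounded by $C(1+|x|)^C$ for some $C$, uniformly in $\theta$.

**Assumption 3.1.**

- **(A1)** $a(\cdot,\beta_0)$ and $b(\cdot,\gamma_0)$ are globally Lipschitz.
- **(A2)** There is a probability law $\mu_0$, with all moments finite, such that $t^{-1}\int_0^tv(X_s)ds\to\mu_0(v)$ in probability for every continuous $v\in\mathscr P$.
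- **(A3)** $\sup_t\mathbb E|X_t|^q<\infty$ for every $q>0$.
- **(A4)** The derivatives $\partial_x^j\partial_\theta^la$ and $\partial_x^j\partial_\theta^lb$, for $j\le1$ and $l\le2$, are continuous and belong to $\mathscr P$.
- **(A5)** $\Sigma$ is invertible and $\Sigma^{-1}\in\mathscr P$.
- **(A6)** If $a(\cdot,\beta)=a(\cdot,\beta_0)$ $\mu_0$-a.e., then $\beta=\beta_0$. If $\Sigma(\cdot,\gamma)=\Sigma(\cdot,\gamma_0)$ $\mu_0$-a.e., then $\gamma=\gamma_0$.
- **(A7)** The matrices $\mathcal B=\mu_0(w_1\dot a)$ and $\mathcal I=\mu_0(w_2\dot\Sigma)$, evaluated at $\theta_0$, are positive definite.

**Remark 1.** By the *constant model* we mean $b=\Sigma^{1/2}$ with $\gamma=\operatorname{vech}\Sigma$. There, for $\Theta$ as above, Assumption 3.1 follows from the assumptions of Barick (2026). We call a limit *efficient* if its covariance is the corresponding block of $\operatorname{diag}(\mathcal B^{-1},\mathcal I^{-1})$. This is the inverse Fisher information of the clean experiment, as derived under additional regularity by Gobet (2002).

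**Contamination.** Let $A_n\subset\{0,\dots,n\}$ be a random set with at most $k_n$ elements. The set and the values $Y_i$, $i\in A_n$, are unrestricted. They may depend on the whole path, on $\theta_0$ and on any other randomness. We consider three models.

- **(C1) Sparse.** $Y_i=x_i$ for $i\notin A_n$.
- **(C2) Huber.** $Y_i=x_i$ for $i\notin A_n\cup O_n$. The set $O_n$ is independent of $X$ and contains each index independently with fixed probability $\varepsilon\in(0,1/2)$. The values on $O_n$ are also unrestricted.
- **(C3) Additive.** $Y_i=x_i+U_i$ for $i\notin A_n$. The $U_i$ are i.i.d. and independent of $\mathcal F_\infty$, and their law $G$ satisfies $G\{0\}>\sup_{u\ne0}G\{u\}$.

Neither $\varepsilon$ nor $G$ is known. Model (C3) requires no moments, symmetry or density. It allows any outlier fraction below one if the nonzero errors have no atoms.

**The basic procedure.** Its inputs are a sequence $y_0,\dots,y_n$, a lag $m$ and a number $\alpha\in(0,1)$. Put $\Delta=mh$, and let $\mathbb A$ denote the average over $i=0,\dots,n-m$. Define

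$$
F(z)=(z,\operatorname{vec}zz^\top),\qquad f(z)=F(z)e^{-\alpha|z|^2/2},\qquad c(x,\theta)=\mathbb E f\Big(\frac{X_\Delta^{x,\theta}-x}{\sqrt\Delta}\Big).
$$

Here $X^{x,\theta}$ solves (2) with parameter $\theta$ and initial value $x$, and the integrand is zero if the solution has exploded. With $R=1+\log(1/\alpha)$ and $\chi(x)=\min\{1,(R+1-|x|)_+\}$, set

$$
e_i(\theta)=(e_{i1}(\theta),e_{i2}(\theta))=\chi(y_i)\Big\{f\Big(\frac{y_{i+m}-y_i}{\sqrt\Delta}\Big)-c(y_i,\theta)\Big\}.
$$

The pilot $\tilde\theta=(\tilde\beta,\tilde\gamma)$ minimizes

$$
Q_n(\theta)=\frac1{(n-m+1)^2}\sum_{i,l=0}^{n-m}e^{-|y_i-y_l|^2/2}\,e_i(\theta)^\top e_l(\theta)
$$

over a finite $1/n$-net of $\Theta$. Let $\hat{\mathcal B}=\mathbb A[(\chi w_1\dot a)(y_i,\tilde\theta)]$ and $\hat{\mathcal I}=\mathbb A[(\chi w_2\dot\Sigma)(y_i,\tilde\theta)]$. The output is

$$
\hat\beta=\tilde\beta+\Delta^{-1/2}\hat{\mathcal B}^{-1}\mathbb A[w_1(y_i,\tilde\theta)e_{i1}(\tilde\theta)],\qquad
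\hat\gamma=\tilde\gamma+\hat{\mathcal I}^{-1}\mathbb A[w_2(y_i,\tilde\theta)e_{i2}(\tilde\theta)].\tag{3}
$$

A correction is omitted if its matrix is singular.

**The filter.** Let $J=\lfloor\frac14\log_2(1/h)\rfloor$. For $0\le j\le J$, put $r_j=2^j\sqrt h$ and $I_{ij}=\{l\in\{0,\dots,n\}:|l-i|\le2^j\}$. Let $M_{ij}$ be the first observation $Y_l$, $l\in I_{ij}$, that maximizes

$$
\#\{l'\in I_{ij}:|Y_{l'}-Y_l|\le2r_j\}.
$$

Set $\hat x_i=M_{ij}$ for the smallest $j$ such that $|M_{il}-M_{i,l+1}|\le9r_l$ for all $j\le l<J$.

**Assumption 3.2.** $k_n=o(\sqrt{n/h_n})$. Under (C2) and (C3), also $nh_n^2\to0$.

**The drift estimator.** Under (C1), take $y_i=Y_i$ and $\eta_n=k_n\sqrt{h/n}$. Under (C2) or (C3), take $y_i=\hat x_i$ and $\eta_n=k_n\sqrt{h/n}+\sqrt n\,h$. Assumption 3.2 says that $\eta_n\to0$. Choose any $\alpha=\alpha_n\to0$ with $\alpha^4\ge h^2+\eta_n$, and take $m=\lfloor\alpha^2/h\rfloor$. Denote the results by $\tilde\theta_n$, $\hat\beta_n$ and $\hat{\mathcal B}_n$.

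**Theorem 1 (Consistency).** *Under Assumptions 3.1 and 3.2, in each of the models (C1)–(C3),*

$$
\tilde\beta_n-\beta_0=O_P(T^{-1/2}),\qquad\tilde\gamma_n-\gamma_0=o_P(T^{-1/2}).
$$

The correction in (3) turns this rate into an efficient limit.

**Theorem 2 (Efficiency of the drift estimator).** *Under Assumptions 3.1 and 3.2, in each of the models (C1)–(C3),*

$$
\sqrt{nh_n}\,(\hat\beta_n-\beta_0)\Rightarrow\mathcal N(0,\mathcal B^{-1}).
$$

**Corollary 1 (Wald test under contamination).** *Under the same conditions,* $nh_n(\hat\beta_n-\beta_0)^\top\hat{\mathcal B}_n(\hat\beta_n-\beta_0)\Rightarrow\chi^2_p$.

**The diffusion estimators.** Suppose that $k_n=o(\sqrt n)$. Under (C1), let $\hat\gamma_n$ be the output of (3) for $y_i=Y_i$, $m=1$ and any $\alpha\to0$ with $\alpha^4\ge h^2+k_n/\sqrt n$.

Under (C3), errors of size $\sqrt h$ cannot be recognized, and their frequency may tend to zero arbitrarily slowly. In the constant model we cancel their effect instead. Fix $\lambda>0$ such that $\lambda\|\Sigma\|_{\rm op}\le1/(d+2)$ on $\Theta_\gamma$. For symmetric $S$ with $\lambda\|S\|_{\rm op}\le2/3$, put $\Omega=(I_d-\lambda S)^{-1}$ and

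$$
K(z;S)=(\det\Omega)^{1/2}e^{-\lambda z^\top\Omega z/2}\operatorname{vech}(\Omega zz^\top\Omega-S\Omega).
$$

Let $\check\Sigma_n$ minimize $|H_n(\Sigma)|$ over $\Theta_\gamma$, where

$$
H_n(\Sigma)=\frac1n\sum_{i=0}^{n-2}\Big\{K\Big(\frac{Y_{i+2}-Y_i}{\sqrt h};2\Sigma\Big)-K\Big(\frac{Y_{i+1}-Y_i}{\sqrt h};\Sigma\Big)\Big\}.
$$

Let $\pi_r=\sum_uG\{u\}^r$, and let $V_j$ be the covariance matrix of $K(\xi;j\Sigma_0)$ for $\xi\sim\mathcal N(0,j\Sigma_0)$.

**Theorem 3 (Asymptotic normality of the diffusion estimators).** *Let Assumption 3.1 hold and let $k_n=o(\sqrt n)$.*

*(i) Under (C1), $\sqrt n(\hat\gamma_n-\gamma_0)\Rightarrow\mathcal N(0,\mathcal I^{-1})$.*

*(ii) Under (C3), in the constant model with $nh_n^2\to0$,*

$$
\sqrt n\operatorname{vech}(\check\Sigma_n-\Sigma_0)\Rightarrow\mathcal N(0,\Gamma),\qquad
\Gamma=\frac{(\pi_2+2\pi_2^2-4\pi_3)V_1+\pi_2V_2}{\pi_2^2}.
$$

The drift and diffusion estimators use different lags, but they are still asymptotically independent.

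**Theorem 4 (Joint asymptotic normality).** *Let Assumption 3.1 hold and let $k_n=o(\sqrt n)$.*

*(i) Under (C1), for every sequence with $h_n\to0$ and $nh_n\to\infty$,*

$$
\begin{pmatrix}\sqrt{nh_n}(\hat\beta_n-\beta_0)\\ \sqrt n(\hat\gamma_n-\gamma_0)\end{pmatrix}\Rightarrow\mathcal N\left(0,\begin{pmatrix}\mathcal B^{-1}&0\\0&\mathcal I^{-1}\end{pmatrix}\right).
$$

*(ii) Under (C3), in the constant model with $nh_n^2\to0$, the same holds with $\operatorname{vech}\check\Sigma_n$ in place of $\hat\gamma_n$ and $\Gamma$ in place of $\mathcal I^{-1}$.*

For $k_n=0$ in the constant model, part (i) covers the setting of Barick's Theorem 5. It has no sampling restriction, and its covariance is the value at $\alpha=0$ of the covariance in that theorem.

We finally show that the conditions cannot be relaxed, even if efficiency and normality are given up. Call an estimator $\hat\vartheta_n$ of a real parameter *stable at rate $v_n$* under a contamination model if the following holds. For each $\vartheta$ in some open interval $\mathcal J$, there is a probability law $\mathcal L_\vartheta$ such that $v_n(\hat\vartheta_n-\vartheta)\Rightarrow\mathcal L_\vartheta$ for every sequence of contaminations allowed by the model. Theorems 2 and 3(i) provide stable estimators under their respective conditions.

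**Theorem 5 (Necessity).** *Consider the stationary scalar process $dX_t=(\beta-X_t)dt+\sqrt\gamma\,dW_t$.*

*(i) Let $\gamma=1$ be known. If $k_n\sqrt{h_n/n}\not\to0$, no estimator of $\beta$ is stable at rate $\sqrt{nh_n}$ under (C1) or under (C2).*

*(ii) Let $\gamma=1$ be known. If $nh_n^2\not\to0$, no estimator of $\beta$ is stable at rate $\sqrt{nh_n}$ under (C2), even when $k_n=0$.*

*(iii) Let $\beta=0$ be known. If $k_n/\sqrt n\not\to0$, no estimator of $\gamma$ is stable at rate $\sqrt n$ under (C1).*

## 4 A Simulation Design Revisited

Barick (2026) simulates a stable bivariate linear model with $h_n=n^{-0.55}$ and adds $\mathcal N(0,25I_2)$ errors at a fraction $\varepsilon$ of the times. We treat this design analytically and report no new simulations.

With exact sampling and independently selected outlier times, the design is an instance of (C3) with $\pi_r=(1-\varepsilon)^r$. The centring $c(x,\theta)$ is an explicit Gaussian integral. Theorem 4(ii) applies for every $\varepsilon<1$, and the drift limit survives a further $o(n^{0.775})$ adversarial replacements. The MDPDE behaves differently.

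**Proposition 1.** *Consider the constant model under Assumption 3.1 and (C3), with $k_n=0$ and $G\{0\}<1$. For every fixed $\alpha>0$, the MDPDE of $\Sigma$ lies outside some neighbourhood of $\Sigma_0$ with probability tending to one.*

For $d=2$, $\alpha=0.5$ and $\varepsilon=0.2$, the limiting criterion (12) is minimized along the ray $\{u\Sigma_0:u>0\}$ at $u\approx1.39$. This agrees with Barick's table for $n=2000$, where the two estimated variances grow by factors $1.35$ and $1.42$ as the contamination rises from $0$ to $20\%$.

## 5 Conclusion

Density power weights, combined with exact centring, overlapping increments and a local filter, give the efficient clean-data limit law from contaminated observations. The admissible number of adversarial errors is $o(\sqrt n)$ for the diffusion parameter and $o(\sqrt{n/h_n})$ for the drift. A fixed fraction below one half of arbitrary errors at random times is asymptotically harmless for the drift exactly when $nh_n^2\to0$.

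The procedure needs the bound $k_n$ and the expectation $c(x,\theta)$, which in nonlinear models must be computed numerically. We do not claim that $\Gamma$ is optimal or that $nh_n^2\to0$ is necessary under (C3). The best rate for the diffusion parameter under (C2) is also left open.

## A Appendix

Constants $C$ do not depend on $n$, $i$, $x$ or $\theta$. We write $P(x)$ for a bound of the form $C(1+|x|)^C$, and $\|\cdot\|_q$ for the $L^q$ norm. We take $n$ large, and put $Z_l=(W_{t_l}-W_{t_{l-1}})/\sqrt h$ and $N=n/m=T/\Delta$.

Three standard facts are used repeatedly. First, (A1), (A3) and the Burkholder–Davis–Gundy (BDG) inequality give

$$
\Big\|\sup_{s\le u\le s+t}|X_u-X_s|\Big\|_q\le C_q\sqrt t,\qquad s\ge0,\ t\le2.\tag{4}
$$

Second, suppose that $\xi_i$ is $\mathcal F_{t_{i+m}}$-measurable and $\mathbb E[\xi_i\mid\mathcal F_{t_i}]=0$. Splitting the indices modulo $m$ gives $m$ martingales, each with at most $N$ terms. When $N\to\infty$, Burkholder's inequality therefore yields

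$$
\|\mathbb A\xi_i\|_q\le C_qN^{-1/2}\max_i\|\xi_i\|_q,\qquad q\ge2.\tag{5}
$$

For $q=2$ this holds in any Hilbert space, by orthogonality.

Third, the row sums of a martingale difference array converge to $\mathcal N(0,V)$ if the summed conditional covariances converge in probability to the constant matrix $V$ and the summed fourth moments tend to zero (Hall and Heyde, 1980, Chapter 3).

### A1 Proofs of the Theorems

#### A1.1 Stability of the basic procedure

The procedure feels the contamination only through the quantity

$$
\rho_n=\frac1n\sum_{i=0}^n\min\Big\{1,\frac{|y_i-x_i|}{\sqrt\Delta}\Big\}.
$$

Put $b_0=b(\cdot,\gamma_0)$, $g=w_1(\cdot,\theta_0)b_0$, and

$$
S_{n,1}=\frac1{\sqrt n}\sum_{l=1}^ng(x_{l-1})Z_l,\qquad
S_{n,2}=\frac1{\sqrt n}\sum_{l=1}^nw_2(x_{l-1},\theta_0)\operatorname{vec}\{b_0(x_{l-1})(Z_lZ_l^\top-I_d)b_0(x_{l-1})^\top\}.
$$

Also define

$$
\delta(\theta)=\sqrt\Delta|\beta-\beta_0|+|\gamma-\gamma_0|,
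$$

$$
\ell(x,\theta)=\Big(\sqrt\Delta\{a(x,\beta)-a(x,\beta_0)\},\ \operatorname{vec}\{\Sigma(x,\gamma)-\Sigma(x,\gamma_0)\}\Big).
$$

**Proposition A.1.** *Let Assumption 3.1 hold. Suppose that $\alpha\to0$, $\Delta\le\alpha^2$ and $\rho_n=O_P(\alpha^2N^{-1/2})$. Then $\delta(\tilde\theta)=O_P(N^{-1/2})$, $\hat{\mathcal B}\to\mathcal B$ in probability, and*

$$
\sqrt T(\hat\beta-\beta_0)=\mathcal B^{-1}S_{n,1}+o_P(1).
$$

*If $m=1$, then also $\sqrt n(\hat\gamma-\gamma_0)=\mathcal I^{-1}S_{n,2}+o_P(1)$.*

*Proof.* Note that $N\to\infty$ and that $R^C\alpha\to0$ for every $C$. Write $\hat\mu(v)=\mathbb A[\chi(y_i)v(y_i)]$.

**Step 1 (Removing the contamination).** Let $e_i^*$ be $e_i(\theta_0)$ computed from the clean values $x_i$. By the Markov property, $\mathbb E[e_i^*\mid\mathcal F_{t_i}]=0$. By Lemma A.1(c) and (A3), all moments of $e_i^*$ are bounded.

Let $v(x,\theta)$ be a weight that is bounded and Lipschitz in $x$ on $\{|x|\le R+1\}$, with constants $CR^C$. We have $|f|+|\nabla f|\le C/\alpha$. Hence, by Lemma A.1(b), the map

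$$
(x,x')\mapsto v(x,\theta)\chi(x)\{f((x'-x)/\sqrt\Delta)-c(x,\theta_0)\}
$$

is bounded by $CR^C/\alpha$ and has Lipschitz constant $CR^C/(\alpha\sqrt\Delta)$. It follows that

$$
\sup_\theta\big|\mathbb A[v(y_i,\theta)e_i(\theta_0)-v(x_i,\theta)e_i^*]\big|\le CR^C\alpha^{-1}\rho_n=o_P(N^{-1/2}).\tag{6}
$$

The inequality holds pathwise, so the $y_i$ need not be adapted. Lemma A.1(a) also gives

$$
e_i(\theta)=e_i(\theta_0)-\chi(y_i)\{\ell(y_i,\theta)+O(R^C\alpha\,\delta(\theta))\},\tag{7}
$$

uniformly in $i$ and $\theta$.

**Step 2 (The pilot).** Let $\kappa(x)$ be the function $u\mapsto e^{\mathrm iu^\top x}$, viewed as an element of $L^2(\mathcal N(0,I_d))$. It has norm one and is Lipschitz in $x$, and

$$
Q_n(\theta)^{1/2}=\|\mathbb A[\kappa(y_i)e_i(\theta)]\|.
$$

By (5) and (6), $Q_n(\theta_0)^{1/2}=O_P(N^{-1/2})$.

On the compact set of pairs $(\beta,u)$ with $|u|=1$ and $\beta-\beta_0=|\beta-\beta_0|u$, define

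$$
v_{\beta,u}(x)=\int_0^1\dot a(x,\beta_0+s(\beta-\beta_0))u\,ds.
$$

Then $a(x,\beta)-a(x,\beta_0)=|\beta-\beta_0|v_{\beta,u}(x)$. If $\mu_0(\kappa v_{\beta,u})=0$, uniqueness of Fourier transforms gives $v_{\beta,u}=0$ $\mu_0$-a.e. This contradicts (A6) when $\beta\ne\beta_0$, and (A7) when $\beta=\beta_0$. By continuity, $\|\mu_0(\kappa v_{\beta,u})\|$ is therefore bounded away from zero and infinity.

The same argument applies to $\Sigma$. By Lemma A.2, there is $c_0>0$ such that, with probability tending to one,

$$
2c_0\delta(\theta)\le\|\hat\mu(\kappa\ell(\cdot,\theta))\|\le C\delta(\theta)\quad\text{for all }\theta.
$$

On this event, (7) gives

$$
c_0\delta(\theta)-Q_n(\theta_0)^{1/2}\le Q_n(\theta)^{1/2}\le C\delta(\theta)+Q_n(\theta_0)^{1/2}.
$$

Comparing $\tilde\theta$ with a point of the net within $1/n$ of $\theta_0$, we get $\delta(\tilde\theta)=O_P(N^{-1/2})$. In particular $\tilde\theta\to\theta_0$ in probability. Lemma A.2 then gives $\hat{\mathcal B}\to\mathcal B$ and $\hat{\mathcal I}\to\mathcal I$.

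**Step 3 (The correction).** For $j=1,2$, put $\Xi_j(\theta)=\sqrt N\,\mathbb A[w_j(x_i,\theta)e_{ij}^*]$. By (5), $\sup_\theta\mathbb E|\partial_\theta\Xi_j(\theta)|^q\le C_q$. Take $q>\dim\theta$ and a ball $B\subset\Theta$ centred at $\theta_0$. On the event $\tilde\theta\in B$, Morrey's inequality gives

$$
|\Xi_j(\tilde\theta)-\Xi_j(\theta_0)|\le C|\tilde\theta-\theta_0|^{1-\dim\theta/q}\Big(\int_B|\partial_\theta\Xi_j|^qd\theta\Big)^{1/q}=o_P(1).
$$

Now use (6) and (7), and expand $a$ around $\tilde\beta$. The Taylor remainder contributes $O_P(\sqrt\Delta|\tilde\beta-\beta_0|^2)=o_P(N^{-1/2})$. Thus

$$
\mathbb A[w_1(y_i,\tilde\theta)e_{i1}(\tilde\theta)]=N^{-1/2}\Xi_1(\theta_0)-\sqrt\Delta\,\hat{\mathcal B}(\tilde\beta-\beta_0)+o_P(N^{-1/2}).
$$

Substitution in (3) gives $\sqrt T(\hat\beta-\beta_0)=\mathcal B^{-1}\Xi_1(\theta_0)+o_P(1)$. Expanding $\Sigma$ around $\tilde\gamma$ in the same way gives $\sqrt N(\hat\gamma-\gamma_0)=\mathcal I^{-1}\Xi_2(\theta_0)+o_P(1)$.

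**Step 4 (The leading terms).** Let $e_i^\circ$ be $F(b_0(x_i)(W_{t_{i+m}}-W_{t_i})/\sqrt\Delta)$ minus its conditional mean given $\mathcal F_{t_i}$. By Lemma A.1(c), (A3) and $R\to\infty$, we have $\max_i\|e_i^*-e_i^\circ\|_4\to0$. Both arrays are conditionally centred. By (5), replacing $e_i^*$ by $e_i^\circ$ therefore changes $\Xi_j(\theta_0)$ by $o_P(1)$. For $m=1$, the resulting sums are $S_{n,1}$ and $S_{n,2}$.

For general $m$, (4) shows that

$$
w_1(x_i,\theta_0)e_{i1}^\circ-m^{-1/2}\sum_{l=i+1}^{i+m}g(x_{l-1})Z_l
$$

has $L^2$ norm $O(\sqrt\Delta)$. It is conditionally centred, so (5) applies again and gives

$$
\Xi_1(\theta_0)=\frac{\sqrt n}{n-m+1}\sum_{l=1}^n\omega_l\,g(x_{l-1})Z_l+o_P(1).
$$

Here $m\omega_l$ is the number of blocks $\{i+1,\dots,i+m\}$ that contain $l$. So $0\le\omega_l\le1$, and $\omega_l=1$ for all but at most $2m=o(n)$ indices. Since the summands are orthogonal, $\Xi_1(\theta_0)=S_{n,1}+o_P(1)$. ∎

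#### A1.2 Proofs of Theorems 1, 2, 3(i), 4(i) and Corollary 1

**Step 1 (The hypotheses of Proposition A.1).** For the drift estimator, $\alpha^2\ge h$, so $\alpha^2/2\le\Delta\le\alpha^2$ and $N\le2T/\alpha^2$. Under (C1), $\rho_n\le k_n/n$. Under (C2) and (C3), Lemma A.3 gives $\rho_n=O_P(k_n/n+\sqrt h/\alpha)$. In every case,

$$
\sqrt N\rho_n=O_P(\eta_n/\alpha^2)=O_P(\alpha^2).
$$

For $\hat\gamma_n$, we have $\Delta=h\le\alpha^2$ and $\sqrt N\rho_n\le k_n/\sqrt n\le\alpha^2$. Proposition A.1 thus applies to both estimators. Theorem 1 follows because $N^{-1/2}=\sqrt{\Delta/T}$ and $\Delta\to0$.

**Step 2 (The limit law).** The vector $(S_{n,1},S_{n,2})$ is a sum of martingale differences, and their fourth moments sum to $O(1/n)$. The conditional covariances of its two parts sum to

$$
\frac1n\sum_l(w_1\dot a)(x_{l-1},\theta_0)\qquad\text{and}\qquad\frac1n\sum_l(w_2\dot\Sigma)(x_{l-1},\theta_0).
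$$

By (A2) and (4), these converge to $\mathcal B$ and $\mathcal I$. The conditional cross covariances vanish, because odd Gaussian moments are zero. Hence $(S_{n,1},S_{n,2})\Rightarrow\mathcal N(0,\operatorname{diag}(\mathcal B,\mathcal I))$. The remaining assertions follow from Proposition A.1 and Slutsky's theorem. ∎

#### A1.3 Proofs of Theorems 3(ii) and 4(ii)

The function $K$ and its derivatives in $(z,S)$ are bounded and vanish as $|z|\to\infty$, uniformly in $S$. The observations in $A_n$ therefore change $H_n$ and its derivative by $O(k_n/n)=o(n^{-1/2})$, uniformly in $\Sigma$. In Steps 2, 4 and 5 we may thus compute $H_n$ from $Y_i=x_i+U_i$.

**Step 1 (A convolution identity).** Let $\phi_S(z)=(\det\Omega)^{1/2}e^{-\lambda z^\top\Omega z/2}$. This is $(2\pi/\lambda)^{d/2}$ times the density of $\mathcal N(0,\lambda^{-1}I_d-S)$. Since $\Omega-I_d=\lambda S\Omega$,

$$
K(\cdot;S)=\operatorname{vech}(\lambda^{-2}\nabla^2\phi_S+\lambda^{-1}\phi_SI_d).
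$$

Gaussian convolution adds covariances and commutes with differentiation. Consequently,

$$
\mathbb EK(z+\xi;S)=K(z;S-S')\qquad\text{for }\xi\sim\mathcal N(0,S').\tag{8}
$$

Moreover, $K$ is even in $z$, and $K(0;S)=-\operatorname{vech}S+O(|S|^2)$.

**Step 2 (Uniform convergence).** For $j=1,2$, put

$$
\xi_{ij}=\Sigma_0^{1/2}\sum_{l=i+1}^{i+j}Z_l,\qquad u_{ij}=\frac{U_{i+j}-U_i}{\sqrt h},\qquad\iota_{ij}=\mathbf 1\{U_{i+j}=U_i\}.
$$

By (A1) and (4),

$$
D_{ij}:=\frac{Y_{i+j}-Y_i}{\sqrt h}=\xi_{ij}+u_{ij}+j\sqrt h\,a(x_i,\beta_0)+O_{L^2}(h).\tag{9}
$$

On $\{\iota_{ij}=0\}$, $|u_{ij}|\to\infty$. Hence

$$
\max_i\|K(D_{ij};S)-\iota_{ij}K(\xi_{ij};S)\|_2\to0,\tag{10}
$$

and the same holds for $\partial_SK$. The approximating variables are bounded, stationary and 2-dependent, and $\mathbb E\iota_{ij}=\pi_2$. The law of large numbers, (8) and equicontinuity in $\Sigma$ show that $H_n\to H$ and $\partial H_n\to\partial H$ uniformly in probability, where

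$$
H(\Sigma)=\pi_2\{K(0;2E)-K(0;E)\},\qquad E=\Sigma-\Sigma_0.
$$

The derivative of $H$ with respect to $\operatorname{vech}\Sigma$ at $\Sigma_0$ is $-\pi_2$ times the identity.

**Step 3 (Identification).** Let $s_1,\dots,s_d$ be the eigenvalues of $\lambda E$. They satisfy $|s_l|<1/(d+2)$. For $j=1,2$, the symmetric matrix represented by $K(0;jE)$ has the eigenvectors of $E$, with eigenvalues

$$
-\frac1\lambda\,\frac{js_l}{1-js_l}\prod_r(1-js_r)^{-1/2}.
$$

Put $\tau_l=(1-s_l)/(1-2s_l)$, so that $\tau_l\ge1-|s_l|$. If $s_l\ne0$, the ratio of the $l$th eigenvalues for $j=2$ and $j=1$ is

$$
2\tau_l\prod_r\tau_r^{1/2}>2\Big(1-\frac1{d+2}\Big)^{(d+2)/2}\ge1,
$$

by Bernoulli's inequality. Thus $H$ vanishes only at $\Sigma_0$, and $\check\Sigma_n$ is consistent.

With probability tending to one, $\check\Sigma_n$ is an interior minimizer of $|H_n|^2$ at which $\partial H_n$ is invertible. Then $H_n(\check\Sigma_n)=0$, and Taylor's formula gives

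$$
\sqrt n\operatorname{vech}(\check\Sigma_n-\Sigma_0)=\{\pi_2^{-1}I+o_P(1)\}\sqrt nH_n(\Sigma_0).\tag{11}
$$

**Step 4 (Cancellation of the bias).** Let $\mathcal G_i=\mathcal F_{t_i}\vee\sigma(U_l:l<i)$, and put

$$
\zeta_i=K(D_{i2};2\Sigma_0)-K(D_{i1};\Sigma_0),\qquad
\zeta_i^\circ=\iota_{i2}K(\xi_{i2};2\Sigma_0)-\iota_{i1}K(\xi_{i1};\Sigma_0).
$$

The variables $u_{i1}$ and $u_{i2}$ have the same symmetric law, and they are independent of $\mathcal G_i\vee\mathcal F_\infty$. The function $\bar K_j(z)=\mathbb EK(z+u_{01};j\Sigma_0)$ is even, and its derivatives are bounded uniformly in $n$.

Integrate out $u_{ij}$ and expand $\bar K_j$ around $\xi_{ij}$, using (9). The term of order $\sqrt h$ has conditional mean zero, because $\nabla\bar K_j$ is odd. With (8), we obtain

$$
\mathbb E[K(D_{ij};j\Sigma_0)\mid\mathcal G_i]=\mathbb E\bar K_j(\xi_{ij})+O_{L^1}(h)=\mathbb EK(u_{01};0)+O_{L^1}(h).
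$$

The leading term does not depend on $j$. Hence $\mathbb E[\zeta_i\mid\mathcal G_i]=O_{L^1}(h)$, whatever the law $G$. Also $\mathbb E[\zeta_i^\circ\mid\mathcal G_i]=0$, since $K(0;0)=0$.

The difference $\zeta_i-\zeta_i^\circ$ is $\mathcal G_{i+3}$-measurable. Centre it given $\mathcal G_i$, split the indices modulo 3, and use (10). This gives

$$
\frac1{\sqrt n}\sum_i(\zeta_i-\zeta_i^\circ)=O_P(\sqrt n\,h)+o_P(1)=o_P(1).
$$

**Step 5 (The joint limit).** Put

$$
\psi_l=K(\Sigma_0^{1/2}Z_l;\Sigma_0),\qquad\nu_l=K(\Sigma_0^{1/2}(Z_{l-1}+Z_l);2\Sigma_0)-\psi_{l-1}-\psi_l.
$$

By (8), $\mathbb E\psi_l=0$ and $\mathbb E[\nu_l\mid Z_{l-1}]=\mathbb E[\nu_l\mid Z_l]=0$. Thus $\psi_l$ and $\nu_l$ are uncorrelated, with covariances $V_1$ and $V_2-2V_1$. Regrouping the terms gives

$$
\sum_i\zeta_i^\circ=\sum_{l=2}^{n-1}(\varpi_l\psi_l+\iota_{l-2,2}\nu_l)+O(1),\qquad\varpi_l=\iota_{l-1,2}+\iota_{l-2,2}-\iota_{l-1,1}.
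$$

The summands are bounded martingale differences for the filtration $\mathcal F_{t_l}\vee\sigma(U_0,U_1,\dots)$.

The first two indicators in $\varpi_l$ involve disjoint pairs of indices, and each shares one index with the third. Therefore $\mathbb E\varpi_l^2=3\pi_2+2\pi_2^2-4\pi_3$. By the law of large numbers for finitely dependent sequences, the averaged conditional covariances converge to

$$
(3\pi_2+2\pi_2^2-4\pi_3)V_1+\pi_2(V_2-2V_1)=\pi_2^2\Gamma.
$$

By parity, $\mathbb E[Z_l\psi_l^\top]=0$. The averaged conditional cross covariance with the summands of $S_{n,1}$ is thus

$$
\frac1n\sum_l\iota_{l-2,2}\,g(x_{l-1})\,\mathbb E[Z_l\nu_l^\top\mid Z_{l-1}].
$$

The last factor is a bounded function of $Z_{l-1}$ with mean zero. Replacing $g(x_{l-1})$ by $g(x_{l-2})$ costs $O_P(\sqrt h)$ and leaves an average of martingale differences. So the cross covariance tends to zero.

The martingale central limit theorem now gives

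$$
(S_{n,1},\sqrt nH_n(\Sigma_0))\Rightarrow\mathcal N(0,\operatorname{diag}(\mathcal B,\pi_2^2\Gamma)).
$$

Together with (11) and the expansion of $\hat\beta_n$ from Section A1.2, this proves both statements. ∎

#### A1.4 Proof of Theorem 5

In each part, pass to a subsequence on which the quantity in the hypothesis is bounded away from zero. We construct data laws $\mathsf P$ and $\mathsf P'$ that contradict Lemma A.5. We use the bound

$$
\mathrm{TV}\{\mathcal N(u,v/12),\mathcal N(u',v/12)\}\le2|u-u'|/\sqrt v.
$$

**Part (i).** Apply Lemma A.4 with $v=1$. Independently for each $j$, couple $\zeta_j$ maximally with a variable $\zeta_j'\sim\mathcal N(\beta+s/\sqrt T,1/12)$. Replacing each $\zeta_j$ by $\zeta_j'$ produces a sample with exactly the clean law at $\beta+s/\sqrt T$.

There are at most $T+2$ coefficients, and each changes with probability at most $2s/\sqrt T$. By Chebyshev's inequality, at most $3s\sqrt T$ of them change, with probability tending to one. Each coefficient affects at most $3/h$ observations. The number of altered observations is then at most $9s\sqrt{n/h}$, which is at most $k_n$ for a small fixed $s>0$.

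Let $\mathsf P_{n,\beta}$ be the law obtained by making this replacement when it respects the budget $k_n$, and by doing nothing otherwise. Let $\mathsf P'_{n,\beta}$ be the clean law. Then $\mathrm{TV}(\mathsf P_{n,\beta},\mathsf P'_{n,\beta+s/\sqrt T})\to0$, so Lemma A.5 excludes stability. Every contamination allowed by (C1) is also allowed by (C2).

**Part (ii).** Lemma A.4 with $v=h$ gives $x_i=\xi_i+\zeta_i$, where the $\zeta_i$ are i.i.d. $\mathcal N(\beta,h/12)$. Let $p_0$ and $p_1$ be the densities of $\mathcal N(0,h/12)$ and $\mathcal N(s/\sqrt T,h/12)$. Their total variation distance $t$ satisfies $t\le2s/\sqrt{nh^2}\le\varepsilon$ for a small fixed $s>0$. Define probability densities $q_0$ and $q_1$ by

$$
\varepsilon q_j=(1-\varepsilon)(p_{1-j}-p_j)_++\{\varepsilon-(1-\varepsilon)t\}p_0.
$$

Then $(1-\varepsilon)p_0+\varepsilon q_0=(1-\varepsilon)p_1+\varepsilon q_1$.

For $i\in O_n$, report $\xi_i+\beta$ plus an independent draw. Take the draw from $q_0$ to define $\mathsf P_{n,\beta}$, and from $q_1$ to define $\mathsf P'_{n,\beta+s/\sqrt T}$. These two data laws are identical, so Lemma A.5 excludes stability.

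**Part (iii).** Suppose that a stable estimator exists, and shrink $\mathcal J$ so that it is bounded away from zero. Put $\gamma'=\gamma+s/\sqrt n$. By Pinsker's inequality, two $r$-dimensional Gaussian laws with a common mean and covariances $\gamma V$ and $\gamma'V$ are within $Cs\sqrt{r/n}$ in total variation.

Fix an integer $L\ge2$, and retain the observations whose indices are multiples of $L$. Given these, the remaining observations form at most $n/L+1$ independent Gaussian blocks of length less than $L$, by the Markov property. The conditional means of the blocks do not depend on $\gamma$, and their conditional covariances are proportional to $\gamma$.

Couple each block maximally, and independently of the others, with its conditional law at $\gamma'$. Each block changes with probability at most $Cs\sqrt{L/n}$. With probability tending to one, at most $Cs\sqrt{Ln}$ observations change.

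The resulting law and the clean law at $\gamma'$ have the same conditional distribution given the retained observations. Their distance is therefore that of the retained observations, which is at most $Cs\sqrt{1/L+1/n}$.

First choose $L$ so that $C/\sqrt L<\tau_0$, with $\tau_0$ from Lemma A.5. Then choose $s$ so small that $Cs\sqrt{Ln}\le k_n$. Define $\mathsf P$ and $\mathsf P'$ as in part (i). This contradicts Lemma A.5. ∎

#### A1.5 Proof of Proposition 1

The $Y_i$ are uniformly tight, so $\sup_\beta\sqrt h|a(Y_i,\beta)|\to0$ in probability, uniformly in $i$. Apply the argument of Step 2 in Section A1.3 to the function $e^{-\alpha z^\top\Sigma^{-1}z/2}$. It shows that $\Psi_n(\beta,\Sigma)$ converges uniformly in probability to

$$
\Psi(\Sigma)=(\det\Sigma)^{-\alpha/2}\Big[(1+\alpha)^{-d/2}-\pi_2\Big(1+\frac1\alpha\Big)\det(I_d+\alpha\Sigma^{-1}\Sigma_0)^{-1/2}\Big].\tag{12}
$$

Since $0<G\{0\}<1$, we have $\pi_2<1$. Differentiation gives

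$$
\frac{d}{du}\Psi(u\Sigma_0)\Big|_{u=1}=-\frac{d\alpha}2(\det\Sigma_0)^{-\alpha/2}(1+\alpha)^{-d/2}(1-\pi_2)<0.
$$

The interior point $\Sigma_0$ is therefore not a minimizer of the continuous function $\Psi$. The claim follows from the uniform convergence. ∎

### A2 Lemmas and Their Proofs

**Lemma A.1 (The exact centring).** *Let Assumption 3.1 hold and let $\Delta\le\alpha^2\le1$. Put $D=(X_\Delta^{x,\theta_0}-x)/\sqrt\Delta$ and $Z=W_\Delta/\sqrt\Delta$. Then:*

*(a) $|c(x,\theta)-c(x,\theta_0)-\ell(x,\theta)|\le P(x)\,\alpha\,\delta(\theta)$;*

*(b) $|c(x,\theta_0)-c(x',\theta_0)|\le C|x-x'|/(\alpha\sqrt\Delta)$;*

*(c) $\|f(D)-F(b_0(x)Z)\|_q\le P(x)\alpha$ for each $q$.*

*Proof.* In this proof, $\xi=\mathcal O(u)$ means that $\|\xi\|_q\le P(x)u$ for every $q$, with $P$ depending on $q$. Write $X^0=X^{x,\theta_0}$ and $a_0=a(\cdot,\beta_0)$. By (A1) and the BDG inequality,

$$
\sup_{t\le\Delta}|X_t^0-x|=\mathcal O(\sqrt\Delta),\qquad D=b_0(x)Z+\mathcal O(\sqrt\Delta).
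$$

Since $|f-F|(z)\le C\alpha(1+|z|)^4$ and $\sqrt\Delta\le\alpha$, part (c) follows. Part (b) follows from $|\nabla f|\le C/\alpha$ and $\mathbb E|X_\Delta^{x,\theta_0}-X_\Delta^{x',\theta_0}|\le C|x-x'|$.

For (a), drive $X^\theta=X^{x,\theta}$ and $X^0$ by the same Brownian motion. Put $E_t=X_t^\theta-X_t^0$, $\tau=\inf\{t:|E_t|\ge1\}$ and $\sigma=\tau\wedge\Delta$. The process $X^\theta$ does not explode on $[0,\sigma]$.

Write $\delta=\delta(\theta)$, $\bar a=a(\cdot,\beta)-a_0$ and $\bar b=b(\cdot,\gamma)-b_0$. Note that $\delta$ is bounded. By (A4) and convexity of $\Theta$,

$$
\sqrt\Delta\,(|\bar a|+|\partial_x\bar a|)(y)+(|\bar b|+|\partial_x\bar b|)(y)\le P(y)\delta.
$$

Up to time $\sigma$, we have $|X^\theta_t|\le|X^0_t|+1$ and

$$
dE_t=\bar a(X_t^\theta)dt+\bar b(X_t^\theta)dW_t+\{a_0(X_t^\theta)-a_0(X_t^0)\}dt+\{b_0(X_t^\theta)-b_0(X_t^0)\}dW_t.
$$

The BDG and Gronwall inequalities, with (A1), give $\sup_{t\le\sigma}|E_t|=\mathcal O(\sqrt\Delta\,\delta)$. It follows that $\sup_{t\le\sigma}|X_t^\theta-x|=\mathcal O(\sqrt\Delta)$ and that $\mathbf 1\{\tau\le\Delta\}\le|E_\sigma|=\mathcal O(\sqrt\Delta\,\delta)$.

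Inserting these bounds into the equation for $E$ gives $E_\sigma=\bar a(x)\sigma+\bar b(x)W_\sigma+\mathcal O(\Delta\delta)$. The bound on the indicator allows us to replace $\sigma$ by $\Delta$ on the right. Hence

$$
\bar D:=E_\sigma/\sqrt\Delta=\sqrt\Delta\,\bar a(x)+\bar b(x)Z+\mathcal O(\sqrt\Delta\,\delta),\qquad\bar D=\mathcal O(\delta).
$$

In particular, $\mathbb E\bar D=\sqrt\Delta\,\bar a(x)+\mathcal O(\sqrt\Delta\,\delta)$. Since $\Delta|\bar a(x)|^2\le P(x)\sqrt\Delta\,\delta$, we also have

$$
\mathbb E[\bar DD^\top+D\bar D^\top+\bar D\bar D^\top]=(\bar bb_0^\top+b_0\bar b^\top+\bar b\bar b^\top)(x)+\mathcal O(\sqrt\Delta\,\delta).
$$

The main term equals $\Sigma(x,\gamma)-\Sigma(x,\gamma_0)$. Therefore

$$
\mathbb E\{F(D+\bar D)-F(D)\}=\ell(x,\theta)+\mathcal O(\alpha\delta).
$$

Because $|\nabla(f-F)(z)|\le C\alpha(1+|z|)^3$ and $\bar D=\mathcal O(\delta)$, the same relation holds with $f$ in place of $F$. Finally, $D+\bar D=(X_\Delta^\theta-x)/\sqrt\Delta$ on $\{\tau>\Delta\}$, so

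$$
|c(x,\theta)-\mathbb Ef(D+\bar D)|\le C\alpha^{-1}\mathbb P(\tau\le\Delta)\le P(x)\alpha^{-1}\Delta\delta^2\le P(x)\alpha\delta.\qquad∎
$$

**Lemma A.2 (Uniform law of large numbers).** *Assume the hypotheses of Proposition A.1. Let $v(x,\vartheta)$ be a jointly continuous Hilbert-valued function, with $\vartheta$ in a compact metric space and $\|v(x,\vartheta)\|\le P(x)$. Then $\sup_\vartheta\|\hat\mu(v(\cdot,\vartheta))-\mu_0(v(\cdot,\vartheta))\|\to0$ in probability.*

*Proof.* First let $v$ be a single real $C^1$ function with $v,\nabla v\in\mathscr P$. Replacing $y_i$ by $x_i$ in $\hat\mu(v)$ costs at most $CR^C\rho_n=o_P(1)$. Removing $\chi$ then costs $o_P(1)$, by (A3). Replacing the sum by a time integral costs $O_P(\sqrt h)$, by (4). Thus $\hat\mu(v)\to\mu_0(v)$ by (A2). In particular, every moment of $\hat\mu$ is $O_P(1)$.

In general, consider the real functions $\operatorname{Re}\langle u,v(\cdot,\vartheta)\rangle$ with $\|u\|\le1$. After division by $(1+|x|^2)^q$, for large $q$, they are bounded, equicontinuous and vanish uniformly at infinity. By the Arzelà–Ascoli theorem, for each $\epsilon>0$, finitely many smooth compactly supported functions approximate all the original functions to within $\epsilon(1+|x|^2)^q$. Apply the first paragraph to these, and let $\epsilon\to0$. ∎

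**Lemma A.3 (The filter).** *Assume (A1), (A3), and either (C2) or (C3). For $y_i=\hat x_i$ and $\Delta\le1$,*

$$
\mathbb E\rho_n\le C\big(\sqrt{h/\Delta}+k_n/n\big).
$$

*Proof.* We have $2^j\le|I_{ij}|\le3\cdot2^j$ and $r_j\le h^{1/4}$. Call an index $l$ *clean* if $l\notin O_n$ under (C2), or if $U_l=0$ under (C3). Let $N_{ij}$ be the number of clean indices in $I_{ij}$. Put $B_{ij}=|I_{ij}|-N_{ij}$ under (C2). Under (C3), put

$$
B_{ij}=\max_{l\in I_{ij}}\#\{l'\in I_{ij}:U_{l'}\ne0,\ |U_{l'}-U_l|\le6r_j\}.
$$

**Step 1.** We show that, for some $\eta>0$,

$$
\mathbb P(N_{ij}-B_{ij}<\eta|I_{ij}|)\le C4^{-j}.\tag{13}
$$

Under (C2), this follows from Hoeffding's inequality with $\eta=(1-2\varepsilon)/2$.

Under (C3), put $g_0=G\{0\}$, $g_1=\sup_{u\ne0}G\{u\}$ and $\eta=(g_0-g_1)/5$. For small $r$, every closed ball of radius $r$, with the origin removed, has $G$-mass at most $g_1+\eta$. Otherwise, the centres of a sequence of shrinking counterexamples would be bounded, and any limit point would be a nonzero atom of mass at least $g_1+\eta$.

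Now use Hoeffding's inequality, conditionally on $U_l$ for each term of the maximum. Outside an event of probability $(|I_{ij}|+1)e^{-2\eta^2|I_{ij}|}$,

$$
N_{ij}\ge(g_0-\eta)|I_{ij}|,\qquad B_{ij}\le1+(g_1+2\eta)|I_{ij}|.
$$

This proves (13) when $|I_{ij}|\ge1/\eta$. Enlarging $C$ covers the remaining values of $j$.

**Step 2.** Call level $j$ *good for $i$* if $N_{ij}-B_{ij}\ge\eta|I_{ij}|$ and $|x_l-x_i|\le r_j$ for all $l\in I_{ij}$. By (4) with $q=4$, the second condition fails with probability at most $C(2^jh)^2/r_j^4=C4^{-j}$.

Let $j_i$ be the smallest $j\in\{0,\dots,J+1\}$ such that all levels from $j$ to $J$ are good for $i$. Then $\mathbb P(j_i>j)\le C4^{-j}$, so

$$
\mathbb E2^{j_i}\le C,\qquad\mathbb P(j_i=J+1)\le C\sqrt h.\tag{14}
$$

Call $i$ *exposed* if $|A_n\cap I_{ij}|\ge\eta|I_{ij}|/2$ for some $j$. The exposed indices are covered by intervals of this kind. A minimal subcover by intervals covers each point at most twice. Hence at most $4k_n/\eta$ indices are exposed.

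**Step 3.** Suppose that $i$ is not exposed and that level $j$ is good for $i$. Then $I_{ij}\setminus A_n$ contains more than $N_{ij}-\eta|I_{ij}|/2>0$ clean indices. The corresponding observations are all within $2r_j$ of one another.

Consider a ball of radius $2r_j$ whose centre is farther than $3r_j$ from $x_i$. It contains none of those observations. Under (C3), any two observations in the ball with indices in $I_{ij}\setminus A_n$ have errors $U_l$ within $6r_j$ of each other. In both models, the number of observations from the window that lie in the ball is therefore less than

$$
B_{ij}+\eta|I_{ij}|/2\le N_{ij}-\eta|I_{ij}|/2.
$$

It follows that $|M_{ij}-x_i|\le3r_j$.

If $i$ is not exposed and $j_i\le J$, then $|M_{il}-M_{i,l+1}|\le3r_l+3r_{l+1}=9r_l$ for $j_i\le l<J$. The filter thus selects a level no larger than $j_i$, and

$$
|\hat x_i-x_i|\le3r_{j_i}+9\sum_{l<j_i}r_l\le12\cdot2^{j_i}\sqrt h.
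$$

Bound every other summand of $\rho_n$ by one. The result follows from (14) and the bound on the number of exposed indices. ∎

**Lemma A.4 (A Gaussian decomposition).** *Consider the model of Theorem 5 with $\gamma=1$. For $v\in(0,1]$ and $0\le j\le\lceil T/v\rceil$, let $\varphi_j(t)=(1-|t/v-j|)_+$. On an extension of the probability space,*

$$
x_i=\xi_i+\sum_j\zeta_j\varphi_j(t_i),\qquad0\le i\le n,
$$

*where the $\zeta_j$ are i.i.d. $\mathcal N(\beta,v/12)$, and $(\xi_i)$ is an independent centred Gaussian vector whose law does not depend on $\beta$.*

*Proof.* The $\varphi_j$ sum to one on $[0,T]$, so the means agree. Given real numbers $u_i$, put $z_j=\sum_iu_i\varphi_j(t_i)$. It suffices to prove that $\operatorname{Var}(\sum_iu_ix_i)\ge v|z|^2/12$. The difference of the two covariance matrices is then positive semidefinite and can serve as the covariance of $\xi$.

Let $\varphi=\sum_jz_j\varphi_j$ and

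$$
\Phi=2\varphi(0)(X_0-\beta)+\int_0^T(\varphi'+\varphi)\,dW.
$$

We have $X_t-\beta=e^{-t}(X_0-\beta)+\int_0^te^{s-t}dW_s$ and $\operatorname{Var}X_0=1/2$. Hence $\operatorname{Cov}(\Phi,X_t)=\varphi(t)$, and so $\operatorname{Cov}(\Phi,\sum_iu_ix_i)=|z|^2$. Moreover,

$$
\operatorname{Var}\Phi\le2\varphi(0)^2+2\int_0^T\varphi'^2+2\int_0^T\varphi^2\le(2+8/v+2v)|z|^2\le12|z|^2/v.
$$

The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma A.5 (A consequence of stability).** *Let $\hat\vartheta_n$ be stable at rate $v_n\to\infty$ on $\mathcal J$. There is $\tau_0>0$ with the following property. Let $s\in(0,1]$. Let $\mathsf P_{n,\vartheta}$ and $\mathsf P'_{n,\vartheta}$ be data laws allowed by the contamination model at $\vartheta$, with $\mathsf P'_{n,\vartheta}$ measurable in $\vartheta$. If, along a subsequence,*

$$
\limsup_n\mathrm{TV}(\mathsf P_{n,\vartheta},\mathsf P'_{n,\vartheta+s/v_n})\le\tau s\qquad\text{for all }\vartheta\in\mathcal J,
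$$

*then $\tau\ge\tau_0$.*

*Proof.* Fix a compact interval $\mathcal J_0\subset\mathcal J$ of positive length. Let $\phi_n(\vartheta)$ be the expectation of $\arctan\{v_n(\hat\vartheta_n-\vartheta)\}$ under $\mathsf P'_{n,\vartheta}$. Translating the bounded function $\phi_n$ by $s/v_n$ changes its integral over $\mathcal J_0$ by $o(1)$. Stability and dominated convergence therefore give

$$
\int_{\mathcal J_0}\phi_n(\vartheta+s/v_n)\,d\vartheta\to\int_{\mathcal J_0}\int\arctan(x)\,\mathcal L_\vartheta(dx)\,d\vartheta.
$$

On the other hand, the total variation bound and stability under $\mathsf P_{n,\vartheta}$ give, for each $\vartheta$,

$$
\limsup_n\phi_n(\vartheta+s/v_n)\le\int\arctan(x-s)\,\mathcal L_\vartheta(dx)+\pi\tau s.
$$

Apply the reverse Fatou lemma, together with the inequality $\arctan x-\arctan(x-s)\ge s/\{1+(|x|+1)^2\}$. We obtain

$$
\tau\ge\tau_0:=\frac1{\pi|\mathcal J_0|}\int_{\mathcal J_0}\int\frac{\mathcal L_\vartheta(dx)}{1+(|x|+1)^2}\,d\vartheta>0.
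$$

This constant depends only on $\mathcal J_0$ and the limit laws. ∎
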